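# Forward Learning Leaks Its Noise Level per Checkpoint, Not per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private training usually clips gradients and adds noise. Likelihood-ratio forward learning is noisy already, but its noise is non-Gaussian and its magnitude depends on the data. An observer of the whole trajectory can measure that magnitude and detect a single record. We show that this leak is paid once per *released* iterate. For the unmodified method, with small perturbations, a variance floor and stable dynamics, we prove that $k$ checkpoints are as private as DP-SGD at the same noise level, up to an additive term governed by $\sqrt{km}/B$. Here $m$ is the number of perturbed units and $B$ is the effective batch size. The leading constant is exact, and for full batches the additive term is necessary up to logarithms. For convex Lipschitz losses bounded away from zero, the classical one-point gradient method, under its standard non-private tuning, is therefore private on every dataset and attains the minimax private rate. It uses no clipping, batch rejection or separate privacy noise.

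## 1. Introduction

Trained models can expose the records they were trained on, and differential privacy (DP) is the usual protection. Its standard implementation, DP-SGD (Abadi et al., 2016), clips each record's gradient and adds Gaussian noise of a public magnitude.

Forward learning estimates gradients by perturbing the forward pass, so its updates are random from the start. Feng et al. (2025) proposed to use this randomness for privacy. They observed that the Unified Likelihood Ratio (ULR) estimator of Jiang et al. (2024) has covariance close to $\ell^2J^\top J/\sigma^2$, where $\ell$ is the loss, $J$ is a Jacobian and $\sigma$ is the perturbation scale. Their algorithm, DP-ULR, adds clipping, batch rejection and a controller that keeps this covariance above a floor. Their analysis composes a privacy cost over the steps.

The covariance formula also reveals an obstacle. The noise level is itself a statistic of the data, and every visible step measures it again. This can expose a record even when all gradients vanish. But a training algorithm normally releases only its final model, or a few checkpoints. This suggests a question: *how much of the data-dependent noise level is still visible in the models that are actually released?*

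We answer it for plain ULR, without any of the three modifications. In the language of Gaussian DP, $k$ checkpoints out of $T$ steps cost roughly

$$
\mu\approx\frac{q\sqrt T}{\sigma_0}+\widetilde O\Big(\frac{\sqrt{km}}{B}\Big),
$$

where $q$ is the sampling rate and $\sigma_0$ is the noise multiplier supplied by the floor. The first term is the cost of DP-SGD. The second is the leak through the noise level, and it contains $k$ where a stepwise analysis must have $T$. Theorem 3.4 gives the full statement, including lower-order terms and the effect of non-convexity.

The contributions are as follows:

- We give a tail form of privacy amplification by iteration in which only the sensitivity of the *mean* update is charged at every step (Theorem 3.3).
- We extract an exactly Gaussian component from a single likelihood-ratio estimate, with a remainder that is Lipschitz in the parameters. This needs neither a central limit theorem nor a differentiable loss (Lemma A.1).
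- We bound the privacy cost of any $k$ checkpoints of ULR, and show that both terms above are necessary (Theorem 3.4, Propositions 4.1 and 4.2).
- We show that the standard one-point gradient method is a minimax-optimal private convex learner, although its trajectory is not private (Corollary 4.3).

## 2. Background and Related Work

### 2.1 Differential Privacy

Two datasets are adjacent if one is obtained from the other by adding a record. We use Gaussian DP (Dong et al., 2022) with a small additive slack. Let $\Phi$ be the standard normal distribution function.

**Definition 2.1.** Laws $P$ and $Q$ are *$(\mu,\delta)$-close* if every event $E$ satisfies

$$
P(E)\le\Phi\big(\Phi^{-1}(\min\{1,Q(E)+\delta\})+\mu\big)+\delta,
$$

and the same holds with $P$ and $Q$ exchanged. A mechanism is *$(\mu,\delta)$-private* if its outputs on adjacent datasets are $(\mu,\delta)$-close.

The privacy curve of the Gaussian mechanism (Dong et al., 2022) converts this to the usual notion.

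**Proposition 2.2.** For every $\epsilon\ge0$, a $(\mu,\delta)$-private mechanism is $(\epsilon,\delta_\mu(\epsilon)+(1+e^\epsilon)\delta)$-DP, where $\delta_\mu(\epsilon)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)$.

### 2.2 Differential Privacy with Hidden Iterates

Hiding the iterates improves the privacy of noisy gradient methods (Feldman et al., 2018; Altschuler and Talwar, 2022; Bok et al., 2024). These results use added noise whose law does not depend on the data. Gaussian releases with data-dependent covariance have been studied for sketching (Blocki et al., 2012; Lev et al., 2025).

The closest technique to ours comes from sampling. Altschuler and Chewi (2024) bound the KL divergence between the endpoints of two Markov chains, charging the mean error at every step and the fluctuating error only logarithmically. They build on the auxiliary-process coupling of Arnaudon et al. (2006). Ren and Wang (2023) prove related entropy bounds for diffusions with different noise coefficients. Theorem 3.3 adapts the idea of Altschuler and Chewi. It supplies the tail control that DP requires and keeps the exact leading constant.

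### 2.3 Forward Learning

When the weights themselves are perturbed, ULR is the Gaussian version of the one-point method of Flaxman et al. (2005). Most private zeroth-order methods add separate noise (Zhang et al., 2024), including those analysed with hidden iterates (Chien et al., 2025).

For the estimator's own randomness, Gupta et al. (2025) prove negative results. Their counterexample for the one-point estimator uses an identically zero loss, which produces no noise. The positive analyses of Gratton et al. (2020) and Feng et al. (2025) replace the estimator by a Gaussian without accounting for the error. Wang and Tang (2026) give a rigorous guarantee for the directional-derivative limit of a two-point estimator, provided adjacent gradients are close in relative terms. We know of no earlier worst-case guarantee at the optimal rate for the unmodified one-point method.

## 3. Methodology

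Section 3.1 fixes the model, and Section 3.2 states the algorithm and the assumptions. Section 3.3 gives the privacy bounds. Section 3.4 compares them with DP-SGD and DP-ULR.

### 3.1 Preliminaries

The parameter lies in a closed convex set $\Theta\subseteq\mathbb R^d$, with Euclidean projection $\Pi$. Datasets have at most $N$ records, where $N$ is public. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

The model has $L$ modules. For a record $x$, let $\ell_x^j(\theta,v)$ be the loss when $v\in\mathbb R^{m_j}$ is added to the output of module $j$. Thus $\ell_x^j(\theta,0)=\ell_x(\theta)$ is the clean loss. Let $J_x^j(\theta)\in\mathbb R^{m_j\times d}$ be the Jacobian of that output in the module's own parameters, padded with zeros. Stacking these blocks gives $J_x(\theta)\in\mathbb R^{m\times d}$, where $m=\sum_jm_j$.

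*Weight perturbation* is the case $L=1$, $J_x=I$ and $\ell_x^1(\theta,v)=\ell_x(\theta+v)$. It applies to any architecture.

### 3.2 ULR algorithm

**Likelihood-ratio proxy.** With independent standard Gaussian vectors $z^j$, the gradient estimate is

$$
g_x(\theta)=\frac1\sigma\sum_{j=1}^L\ell_x^j(\theta,\sigma z^j)\,J_x^j(\theta)^\top z^j .
$$

> **Algorithm 1: ULR with checkpoints**
>
> **Input:** dataset $D$; public $\theta_0,\eta,\sigma,q,T$; a public set $\mathcal T\subseteq\{1,\dots,T\}$ of $k\ge1$ times.
>
> For $t=0,\dots,T-1$:
> 1. Form $\mathcal B_t$ by including each record independently with probability $q$.
> 2. With fresh perturbations, set $\theta_{t+1}=\Pi\big(\theta_t-\frac{\eta}{qN}\sum_{x\in\mathcal B_t}g_x(\theta_t)\big)$.
>
> **Output:** $(\theta_t)_{t\in\mathcal T}$.

**Regularity.** Lipschitz bounds take the place of clipping.

**Assumption 3.1.** For every record, all $j,v,v'$ and all $\theta,\theta'\in\Theta$,

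$$
|\ell_x(\theta)|\le b,\qquad \|J_x(\theta)\|\le1,\qquad|\mathbb Eg_x(\theta)|\le G,
$$

$$
|\ell_x^j(\theta,v)-\ell_x^j(\theta',v')|\le G(|\theta-\theta'|+|v-v'|),\qquad\|J_x(\theta)-J_x(\theta')\|\le\tfrac Gb|\theta-\theta'|.
$$

**Variance floor and stability.** The next condition concerns the matrix that the controller of Feng et al. monitors, with records of very small loss left out.

**Assumption 3.2.** There are $0<a\le b$, $\nu>0$ and $H\ge0$ such that

$$
\sum_{x\in D:\ \ell_x(\theta)\ge a}\ell_x(\theta)^2J_x(\theta)^\top J_x(\theta)\succeq\nu I\qquad\text{for all }\theta\in\Theta,
$$

and the mean update $\theta\mapsto\theta-\frac\eta N\sum_{x\in D}\mathbb Eg_x(\theta)$ is $(1+\eta H)$-Lipschitz on $\Theta$.

For weight perturbation with losses in $[a,b]$, the floor holds on every dataset with $\nu=a^2|D|$. If the losses are also convex and $\eta\le\sigma/G$, then $H=0$ (Appendix A.4).

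Three quantities enter the bound:

$$
\sigma_0=\frac{\sqrt{q\nu}}{\sigma G},\qquad B=\frac{q\nu}{b^2},\qquad M=\eta HT+\frac{\eta^2G^2mT}{\sigma^2qN}.
$$

They are the noise multiplier, the effective batch size, and a measure of how much the dynamics can expand small displacements over the whole run. Under the standard convex tuning, $M=1$.

### 3.3 Differential privacy of ULR

We begin with iterations that have an explicit Gaussian term. Let $\omega_t$ be i.i.d., and let $Z_t$ be i.i.d. standard Gaussian vectors independent of them. Consider

$$
\theta_{t+1}=\Pi(A(\theta_t,\omega_t)+sZ_t),\qquad\theta'_{t+1}=\Pi(A'(\theta'_t,\omega_t)+sZ_t),\qquad\theta_0=\theta_0' .
$$

**Theorem 3.3.** Let $p\ge2$ and $h,\gamma,\Delta,V\ge0$. Suppose that, for all $\theta,\theta'\in\Theta$, the difference $Y=A(\theta,\omega)-A'(\theta',\omega)$ satisfies

$$
|\mathbb EY|\le(1+h)|\theta-\theta'|+\Delta,\qquad\|Y-\mathbb EY\|_p\le\gamma|\theta-\theta'|+V .
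$$

Then the laws of $(\theta_t)_{t\in\mathcal T}$ and $(\theta'_t)_{t\in\mathcal T}$ are $(\mu,e^{-p})$-close, where

$$
s\mu=\Delta\sqrt T+10V\sqrt{p\big(k\log(eT)+T(h+p\gamma^2)\big)} .
$$

ULR has no such Gaussian term. Appendix A.3 finds one inside the estimator, and this yields the main result. Both theorems are proved in Appendix B.

**Theorem 3.4.** Fix $\rho\in(0,\frac1{10}]$ and $\delta\in(0,1)$, and put $\Lambda=4\log\frac{6NTdm}{\rho\delta}$. Suppose that Assumption 3.1 holds, that $D$ satisfies Assumption 3.2 and $|D|<N$, and that

$$
B\ge\frac{10\Lambda}{\rho^2},\qquad140\,\sigma G\Lambda(\sqrt m+\sqrt\Lambda)\le\rho a. \tag{1}
$$

Then, for every record $x$, the outputs of Algorithm 1 on $D$ and $D\cup\{x\}$ are $(\mu,\delta)$-close with

$$
\mu=(1+6\rho)\frac{q\sqrt T}{\sigma_0}+C\Lambda^{5/2}\sqrt{m(k+M)}\Big(\frac1B+\frac1{\sigma_0}\Big). \tag{2}
$$

The constant $C$ depends only on $\rho$ and $b/a$.

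The second condition in (1) quantifies the small-$\sigma$ regime in which Feng et al. work. The part of (2) containing $\sqrt{m(k+M)}/\sigma_0$ is negligible against the first term once $q^2T\gg\Lambda^5m(k+M)$.

### 3.4 DP-SGD vs. ULR

**Same leading cost.** DP-SGD with a large noise multiplier $\sigma_0$ has Gaussian DP parameter asymptotic to $q\sqrt T/\sigma_0$ (Bu et al., 2020). When the second term of (2) is small, the inherent noise of ULR gives the same guarantee as injected Gaussian noise at the level of the floor.

**A floor alone is not enough.** Theorem B.1 of Feng et al. asserts a one-step Rényi bound from bounded means and a covariance floor. It does not hold as stated. Give the added record covariance $uI$ and let $u\to\infty$. The floor is preserved, and the limiting total variation distance is at least $q$. Yet the asserted bound tends to zero as the floor and the dataset size grow. We do not use that theorem, and (2) is a statement about plain ULR rather than DP-ULR.

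**Why hiding helps.** A record changes both the mean and the spread of an update. The change in spread can be coupled as a mean-zero discrepancy. Such discrepancies largely cancel between checkpoints, and the noise has to conceal only what remains.

## 4. Evaluations

The evaluations are analytical. Their proofs are in Appendix C.

### 4.1 Analysis of DP bound

Both examples use weight perturbation, $q=1$, $\Theta=\mathbb R^d$, and a dataset $D$ of $n$ records whose loss is identically $1$. Hence $B=n$.

**Proposition 4.1 (The checkpoint term is necessary).** Let the added record also have loss identically $1$. For any $k$ checkpoints and any $\eta,\sigma>0$, the two outputs have total variation distance at least $1-16(n+1)^2/(kd)$. If $n\to\infty$ and $\sqrt{kd/2}/n\to\mu\in(0,\infty)$, some statistic of the output converges in law to $\mathcal N(0,1)$ under $D$ and to $\mathcal N(\mu,1)$ under $D\cup\{x\}$.

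Here $G$ may be taken arbitrarily small, so (2) reduces to $\widetilde O(\sqrt{kd}/n)$ and is tight up to logarithms. Taking $k=T$ shows that the trajectory exposes membership once $Td\gg n^2$, although every gradient is zero.

**Proposition 4.2 (The leading constant is exact).** For each $\mu>0$ there is a sequence of instances with $d=k=1$ and the following properties. For any fixed $\rho$ and $\delta$, the hypotheses of Theorem 3.4 eventually hold, $\sqrt T/\sigma_0\to\mu$, and the second term of (2) tends to zero. A rescaling of $\theta_T$ converges in law to $\mathcal N(0,1)$ under $D$ and to $\mathcal N(\mu,1)$ under $D\cup\{x\}$.

### 4.2 Evaluation on convex learning

Let $\Theta$ have diameter at most $R$. Let each loss be convex and $G$-Lipschitz on $\mathbb R^d$, with values in $[GR,3GR]$ on $\Theta$. Any convex $G$-Lipschitz loss is brought into this range by adding the constant $2GR-\ell_x(\theta_0)$, which does not change the minimizers. Some lower bound on the loss is necessary, by the example of Gupta et al. (2025).

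Consider all datasets with between $N/2$ and $N$ records, and write $F=\frac1N\sum_{x\in D}\ell_x$.

**Corollary 4.3.** For $0<\alpha\le\min\{1,\sqrt{d/N}\}$, run weight perturbation with

$$
\sigma=\frac{\alpha R}{\sqrt d},\qquad T=\Big\lceil\frac{d^2}{\alpha^4qN}\Big\rceil,\qquad\eta=\frac\sigma G\sqrt{\frac{qN}{dT}} .
$$

Let $\hat\theta$ be chosen uniformly from $\theta_0,\dots,\theta_{T-1}$. Then

$$
\mathbb EF(\hat\theta)-\min_\Theta F\le14\,\alpha GR .
$$

Define $\Lambda$ with $\rho=1/12$. There is an absolute constant $C_0$ such that, if $qN\ge C_0\Lambda$ and $\alpha\sqrt k\le q/(C_0\Lambda^{5/2})$, then releasing any $k$ fixed checkpoints is $\big(\frac{4\sqrt d}{\alpha N},\delta\big)$-private. The same guarantee holds for releasing $\hat\theta$ instead.

This is the usual tuning for accuracy $\alpha$, with the $d^2/\alpha^4$ evaluations of Flaxman et al. (2005). No privacy parameter appears in it. For $\epsilon\le1$, within the stated range, Proposition 2.2 gives $(\epsilon,O(\delta))$-DP with excess risk

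$$
O\Big(\frac{GR\sqrt{d\log(1/\delta)}}{\epsilon N}\Big).
$$

For polynomially small $\delta\le N^{-1-\Omega(1)}$, this is optimal among all private algorithms (Bassily et al., 2014; Steinke and Ullman, 2016).

Hiding the iterates is essential here. Take $q=1$, hold $\sqrt d/(\alpha N)$ fixed and let $d\to\infty$. There are then adjacent datasets whose full trajectories have total variation distance tending to $1$ (Appendix C.3).

## 5. Conclusions

The noise of forward learning conceals a record's gradient, but its magnitude carries information about the record's loss. The first effect can be accounted for as in DP-SGD. The second is charged per released checkpoint, together with a term for unstable dynamics. When few models are released, plain likelihood-ratio training is therefore private under a variance floor, and on convex problems it attains the optimal private rate. Appendix D describes the limits of these results.

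## Appendix A. The Unified Likelihood Ratio Method

### A.1 List of symbols

| Symbol | Meaning |
|---|---|
| $d,\ m$ | numbers of parameters and perturbed units |
| $N,\ q$ | bound on the dataset size, sampling rate |
| $T,\ k$ | numbers of steps and checkpoints |
| $\eta,\ \sigma$ | learning rate, perturbation scale |
| $a,\ b,\ G$ | loss threshold, loss bound, Lipschitz bound |
| $\nu,\ H$ | variance floor, expansion rate |
| $\sigma_0,\ B,\ M$ | noise multiplier, effective batch size, total expansion |
| $\rho,\ \Lambda$ | slack parameter, logarithmic factor |

Throughout, $C$ depends only on $\rho$ and $b/a$ and may change from line to line.

### A.2 Restatement of previous results

**(F1)** (Ricard and Xu, 2016.) If $p\ge2$ and random vectors satisfy $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. Symmetrizing and applying this to the random signs gives, for independent vectors $Y_i$,

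$$
\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_p\le2\sqrt p\,\Big\|\sum_i|Y_i|^2\Big\|_{p/2}^{1/2}.
$$

**(F2)** (Gaussian concentration; Laurent and Massart, 2000.) Let $z\sim\mathcal N(0,I_m)$ and let $f$ be $1$-Lipschitz. Each of the events

$$
|f(z)-\mathbb Ef|>\sqrt{2u},\qquad\big||z|^2-m\big|>2\sqrt{mu}+2u
$$

has probability at most $2e^{-u}$. Integration gives $\|f-\mathbb Ef\|_4\le2$ and $\|f-\mathbb Ef\|_p\le C\sqrt p$. Diagonalization and Minkowski's inequality give $\|Sz\|_p\le\sqrt p\,\|S\|_F$ for every matrix $S$ and $p\ge2$.

**(F3)** (Tropp, 2012.) Let $0\preceq S_i\preceq uI_d$ be independent, with $\sum_i\mathbb ES_i\succeq vI$. Then $\sum_iS_i\succeq(1-\rho)vI$ except with probability at most $d\exp(-\rho^2v/(2u))$.

**(F4)** (Araki and Yamagami, 1981.) For matrices of equal shape, with $|K|=(K^\top K)^{1/2}$, we have $\big\||K|-|K'|\big\|_F\le\sqrt2\,\|K-K'\|_F$. Also, $\|\psi(S)-\psi(S')\|_F\le\operatorname{Lip}(\psi)\|S-S'\|_F$ for symmetric $S,S'$, as one sees by expanding both sides in the two eigenbases.

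### A.3 Distribution of estimated gradients

Splitting a common component off a distribution is Doeblin's classical device, known in privacy as the blanket decomposition (Balle et al., 2019). We also need the remainder to be Lipschitz in $\theta$. This is possible because $z\mapsto f(z)z$ preserves lines through the origin, which reduces the problem to one dimension.

**Lemma A.1.** Let $f_\theta:\mathbb R^m\to\mathbb R$, for $\theta\in\Theta$, satisfy $|f_\theta(0)|\le b$ and

$$
|f_\theta(z)-f_{\theta'}(z')|\le G|\theta-\theta'|+\sigma G|z-z'| .
$$

Assume the second condition in (1). Let $z,z'\sim\mathcal N(0,I_m)$ and $\beta\sim\mathrm{Bernoulli}(1-\rho)$ be independent. There are numbers $\lambda_\theta$ and scalar functions $c_\theta=c_\theta(z,\beta)$ such that $X_\theta=\beta\lambda_\theta z'+c_\theta z$ has the following properties.

1. The laws of $X_\theta$ and $f_\theta(z)z$ are within $4e^{-\Lambda}$ in total variation. Their means are within $3\sigma Ge^{-\Lambda/4}$.
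2. We have $|\lambda_\theta|\le2b$ and $|c_\theta|\le Cb$. Both are $CG$-Lipschitz in $\theta$, for every $z\ne0$ and $\beta$.
3. If $f_\theta(0)\ge a$, then $\lambda_\theta\ge(1-\rho/2)f_\theta(0)$.

*Proof.* Write $\bar f_\theta=\mathbb Ef_\theta(z)$. Then $|\bar f_\theta-f_\theta(0)|\le\sigma G\sqrt m\le\rho a/140$, so $|\bar f_\theta|\le2b$. Set

$$
W=2\sqrt{m\Lambda}+2\Lambda,\qquad\tau=\sigma G\sqrt{2\Lambda}.
$$

We have $m+2W\le W^2$, and (1) gives $\tau W\le\rho a/48$.

**Step 1: truncation.** Let $\chi(r)=\min\{1,(2-|r^2-m|/W)_+\}$. Let $\varphi_\theta(z)$ be $f_\theta(z)-\bar f_\theta$ clipped to $[-\tau\chi(|z|),\tau\chi(|z|)]$. By (F2), clipping changes the value with probability at most $4e^{-\Lambda}$. By Cauchy–Schwarz and Hölder's inequality,

$$
\big|\mathbb E[(f_\theta-\bar f_\theta-\varphi_\theta)z]\big|\le\|f_\theta-\bar f_\theta-\varphi_\theta\|_2\le2\sigma G(4e^{-\Lambda})^{1/4}.
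$$

For property 1, it therefore suffices to give $X_\theta$ exactly the law of $(\bar f_\theta+\varphi_\theta(z))z$.

**Step 2: splitting along a ray.** The variable $y=\log|z|$ has density $\pi(y)\propto\exp(my-e^{2y}/2)$. Call its distribution function $P$. Let $\mathcal W$ be the convex set of $(\rho/6)$-Lipschitz functions $w:\mathbb R\to\mathbb R$ that satisfy $|w|\le\rho/(6W)$ and vanish where $|e^{2y}-m|\ge2W$.

For $w\in\mathcal W$, the map $\Psi_w(y)=y+w(y)$ is increasing and bi-Lipschitz. Let $\pi_w$ and $P_w$ be the density and distribution function of $\Psi_w(y)$. Almost everywhere,

$$
\log\frac{\pi_w}{\pi}(\Psi_w(y))=-mw+\frac{e^{2y}(e^{2w}-1)}2-\log(1+w')\ge(e^{2y}-m)w-w'\ge-\frac\rho2 .
$$

Thus $\pi_w\ge(1-\rho/2)\pi$. It follows that $Q_w=(P_w-(1-\rho)P)/\rho$ is a distribution function with density at least $\pi/2$. Define

$$
y^*=\begin{cases}y,&\beta=1,\\Q_w^{-1}(P(y)),&\beta=0,\end{cases}\qquad\tilde y=\Psi_w^{-1}(y^*).
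$$

Then $y^*$ has distribution function $P_w$, and $\tilde y$ has distribution function $P$.

We claim that, for fixed $(y,\beta)$, the value $y^*$ is $(4/\rho)$-Lipschitz in $w$ for the supremum norm. Only $\beta=0$ needs proof. If $\|w_1-w\|_\infty=u$, then $P_{w_1}(y^*+u)\ge P_w(y^*)$. Hence

$$
\rho\big[Q_{w_1}(y^*+4u/\rho)-Q_w(y^*)\big]\ge\frac\rho2\int_{y^*+u}^{y^*+4u/\rho}\pi-\int_{y^*}^{y^*+u}\pi .
$$

As $u\downarrow0$, the right side is $(1-\rho/2+o(1))u\pi(y^*)$, which is positive. So for small $u$ the quantile moves right by at most $4u/\rho$. The same argument applies on the left. This bounds the pointwise Lipschitz constant at every $w\in\mathcal W$, and the claim follows along line segments.

Since $\Psi_w$ has slope at least $1/2$, the value $\tilde y$ is $(10/\rho)$-Lipschitz in $w$. Both values equal $y$ when $w=0$, so $|y^*-y|\le1$ and $|\tilde y-y|\le1$.

**Step 3: assembling the rays.** Write $z=e^y\hat z$, where the direction $\hat z$ is independent of $y$. Put $\hat f_\theta=\max\{\bar f_\theta,a/2\}$ and

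$$
w_\theta(y)=\log\big(1+\varphi_\theta(e^y\hat z)/\hat f_\theta\big).
$$

We check that $w_\theta\in\mathcal W$. It has the required support, and $|w_\theta|\le4\tau/a\le\rho/(6W)$. On that support $e^y\le W$, so both $f_\theta(e^y\hat z)$ and $\tau\chi(e^y)$ have slope at most $2\tau W$ in absolute value. Thus $w_\theta$ has Lipschitz constant at most $8\tau W/a\le\rho/6$. Moreover, $\varphi_\theta$ is $2G$-Lipschitz in $\theta$ and $\hat f_\theta$ is $G$-Lipschitz, which gives $\|w_\theta-w_{\theta'}\|_\infty\le10G|\theta-\theta'|/a$.

Apply Step 2 with $w=w_\theta$, conditionally on $\hat z$. The vector $\tilde z=e^{\tilde y}\hat z$ is then standard Gaussian. From $e^{y^*}=e^{\tilde y}(1+\varphi_\theta(\tilde z)/\hat f_\theta)$ we obtain

$$
(\bar f_\theta+\varphi_\theta(\tilde z))\tilde z=c^0_\theta z,\qquad c^0_\theta=\hat f_\theta e^{y^*-y}+(\bar f_\theta-\hat f_\theta)e^{\tilde y-y}.
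$$

So $c^0_\theta z$ has the required law. By Step 2, $c^0_\theta$ is bounded by $Cb$ and is $CG$-Lipschitz in $\theta$. If $\beta=1$ and $\bar f_\theta\ge a/2$, then $c^0_\theta=\bar f_\theta$.

Finally, let the angle $\vartheta_\theta$ be $0$ for $\bar f_\theta\le a/2$, a right angle for $\bar f_\theta\ge3a/4$, and linear in $\bar f_\theta$ in between. Set

$$
\lambda_\theta=\bar f_\theta\sin\vartheta_\theta,\qquad c_\theta=c_\theta^0\cos(\beta\vartheta_\theta).
$$

If $\beta\vartheta_\theta=0$, then $X_\theta=c^0_\theta z$. Otherwise $X_\theta=\bar f_\theta(z'\sin\vartheta_\theta+z\cos\vartheta_\theta)$, which given $\beta=1$ has the same law as $c^0_\theta z=\bar f_\theta z$. This proves properties 1 and 2. If $f_\theta(0)\ge a$, then $\bar f_\theta\ge(1-\rho/2)f_\theta(0)\ge3a/4$, so $\lambda_\theta=\bar f_\theta$. This proves property 3. ∎

### A.4 Discussion of the assumptions

Consider weight perturbation with $G$-Lipschitz losses bounded by $b$ on $\Theta$. Gaussian integration by parts gives $\mathbb Eg_x=\nabla\bar\ell_x$, where $\bar\ell_x(\theta)=\mathbb E\ell_x(\theta+\sigma z)$. Assumption 3.1 follows.

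The Hessian $\nabla^2\bar\ell_x=\sigma^{-1}\mathbb E[\nabla\ell_x(\theta+\sigma z)z^\top]$ has norm at most $G/\sigma$, so $H=G/\sigma$ is always admissible. Suppose that $\ell_x+\frac H2|\cdot|^2$ is convex and $\eta\le\sigma/G$. Then the Jacobian of the mean update has spectrum in $[0,1+\eta H]$, so this $H$ is admissible too. The same argument covers linear models with perturbed logits.

## Appendix B. Differential Privacy of ULR

### B.1 Proof of Theorem 3.3

We may assume $T\in\mathcal T$. The plan is to shift the noise of the second chain so that it meets the first chain at every checkpoint.

**The shifts.** Put $r=2h+h^2+2p\gamma^2$. For $t<T$, let $n_t\ge1$ be the number of steps from $t$ to the next later checkpoint, and set

$$
\kappa_t=\min\{1,\max\{r,2/n_t\}\}.
$$

Since $n_{t+1}\ge n_t-1$ and $\min\{1,r\}\le3(h+p\gamma^2)$, we have

$$
(1+r)(1-\kappa_t)\le1,\qquad\frac1{\kappa_{t+1}}\ge\frac1{\kappa_t}-\frac12,\qquad\sum_t\kappa_t\le3\big(k\log(eT)+T(h+p\gamma^2)\big). \tag{3}
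$$

Start an auxiliary chain at $\tilde\theta_0=\theta_0$. Let $\mathbb E_t$ denote expectation given all randomness before step $t$. Put $Y_t=A(\theta_t,\omega_t)-A'(\tilde\theta_t,\omega_t)$, and let $e_t$ be the projection of $\mathbb E_tY_t$ onto the centered ball of radius $\Delta$. Define

$$
w_t=Y_t-e_t,\qquad u_t=e_t+\kappa_tw_t,\qquad\tilde\theta_{t+1}=\Pi\big(A'(\tilde\theta_t,\omega_t)+sZ_t+u_t\big).
$$

The gap $v_t=\theta_t-\tilde\theta_t$ satisfies $|v_{t+1}|\le(1-\kappa_t)|w_t|$. It vanishes at each checkpoint, because $\kappa_t=1$ on the preceding step.

**Their size.** By hypothesis, $|\mathbb E_tw_t|\le(1+h)|v_t|$ and $\|w_t-\mathbb E_tw_t\|_p\le\gamma\|v_t\|_p+V$. So (F1) gives

$$
\|w_t\|_p^2\le(1+r)\|v_t\|_p^2+2pV^2 .
$$

We claim that $\|w_t\|_p^2\le4pV^2/\kappa_t$. This holds at $t=0$ because $v_0=0$. If it holds at $t$, then (3) gives

$$
\|w_{t+1}\|_p^2\le(1-\kappa_t)\frac{4pV^2}{\kappa_t}+2pV^2=4pV^2\Big(\frac1{\kappa_t}-\frac12\Big)\le\frac{4pV^2}{\kappa_{t+1}} .
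$$

Minkowski's inequality now yields $\big\|\sum_t\kappa_t^2|w_t|^2\big\|_{p/2}\le4pV^2\sum_t\kappa_t$. By Markov's inequality, except with probability $e^{-p}$,

$$
\Big(\sum_t|u_t|^2\Big)^{1/2}\le\Delta\sqrt T+2eV\Big(p\sum_t\kappa_t\Big)^{1/2}\le s\mu. \tag{4}
$$

**Their cost.** This step is fully adaptive Gaussian composition (Smith and Thakurta, 2022; Koskela et al., 2023). We include the short argument.

Let $\tilde u_t=u_t/s$ if $\sum_{i\le t}|u_i|^2\le s^2\mu^2$, and let $\tilde u_t=0$ otherwise. Append one more Gaussian coordinate, with a shift chosen so that $\sum_t|\tilde u_t|^2=\mu^2$ exactly. Put $\tilde Z_t=Z_t+\tilde u_t$.

Given all the $\omega_t$, the shift $\tilde u_t$ is a function of $Z_0,\dots,Z_{t-1}$. By induction it is also a function of $\tilde Z_0,\dots,\tilde Z_{t-1}$. Hence the log-density of $(\omega,\tilde Z)$ with respect to $(\omega,Z)$, at a point $(\omega,y)$, is

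$$
\sum_t\langle\tilde u_t(\omega,y_{<t}),y_t\rangle-\mu^2/2 .
$$

Under the law of $(\omega,Z)$, successive conditioning shows that $\exp\big(i\lambda\sum_t\langle\tilde u_t,y_t\rangle+\frac{\lambda^2}2\sum_t|\tilde u_t|^2\big)$ has mean $1$ for every real $\lambda$. The log-density therefore has law $\mathcal N(-\mu^2/2,\mu^2)$. By the Neyman–Pearson lemma,

$$
\Pr[(\omega,\tilde Z)\in E]\le\Phi\big(\Phi^{-1}(\Pr[(\omega,Z)\in E])+\mu\big).
$$

Driving the second recursion with $Z$ gives its own checkpoints. Driving it with $\tilde Z$ gives the checkpoints of the first chain whenever (4) holds. This proves one direction of closeness. The other follows because the hypotheses are symmetric in $A$ and $A'$. ∎

### B.2 Proof of Theorem 3.4

We replace each step by one that is almost identical in law and has the form required by Theorem 3.3. Throughout, $p=\Lambda$, and we work with the scaled batch sum $\sigma\sum_{i\in\mathcal B}g_i(\theta)$.

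**The common records.** Let $\iota_i$ indicate that record $i\in D$ is sampled. Apply Lemma A.1 independently to each function $z\mapsto\ell_i^j(\theta,\sigma z)$. There are at most $Nm$ of them, and each has dimension $m_j\le m$. At a total variation cost of $4Nme^{-\Lambda}$, the scaled sum becomes

$$
U_0(\theta)+K(\theta)^\top z',\qquad U_0(\theta)=\sum_{i,j}\iota_i\,c_{ij,\theta}\,J_i^j(\theta)^\top z_{ij}.
$$

Here $K(\theta)$ stacks the blocks $\iota_i\beta_{ij}\lambda_{ij,\theta}J_i^j(\theta)$, and $z'$ is a standard Gaussian vector independent of everything else.

The matrix $K^\top K$ is a sum over $i$ of independent matrices between $0$ and $4b^2I$. By property 3 of the lemma and Assumption 3.2, its mean is at least $(1-\rho)(1-\rho/2)^2q\nu I\succeq(1-2\rho)q\nu I$. Put $\nu_0=(1-3\rho)q\nu$. By (F3) and (1), for each $\theta$,

$$
\Pr[K^\top K\not\succeq\nu_0I]\le de^{-\rho^2B/10}\le de^{-\Lambda}.
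$$

Define $s_0^2=(1-2\rho)\nu_0$ and $\psi(u)=\sqrt{\max\{u^2,\nu_0\}-(1-\rho)\nu_0}$. The function $\psi$ is $\rho^{-1/2}$-Lipschitz. With fresh standard Gaussian vectors $\zeta_0,\zeta_1,Z$, replace $K^\top z'$ by

$$
\psi(|K|)\zeta_0+\sqrt{\rho\nu_0}\,\zeta_1+s_0Z .
$$

The two are both centered, and they have the same conditional law whenever $K^\top K\succeq\nu_0I$. The scaled sum on $D$ is thus within $(4Nm+d)e^{-\Lambda}$ in total variation of $U(\theta)+s_0Z$, where

$$
U(\theta)=U_0(\theta)+\psi(|K(\theta)|)\zeta_0+\sqrt{\rho\nu_0}\,\zeta_1 .
$$

Property 1 of the lemma and the choice of $\Lambda$ give

$$
\Big|\mathbb EU(\theta)-q\sigma\sum_{i\in D}\mathbb Eg_i(\theta)\Big|\le3qNm\sigma Ge^{-\Lambda/4}\le\tfrac12\rho q\sigma G. \tag{5}
$$

**Dependence on the parameter.** Let $z_i\in\mathbb R^m$ stack the $z_{ij}$. By property 2 and Assumption 3.1, record $i$ contributes at most $CG|\theta-\theta'|\,\iota_i|z_i|$ in norm to $U_0(\theta)-U_0(\theta')$. For the same reasons,

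$$
\|K(\theta)-K(\theta')\|_F^2\le CG^2|\theta-\theta'|^2\,m\sum_i\iota_i .
$$

Since $\mathbb Ee^{|z_i|^2/(4m)}\le\sqrt2$, we have $\mathbb E\exp\big(\sum_i\iota_i|z_i|^2/(4m)\big)\le e^{qN}$. Also $p\le B\le qN$, because $\nu\le b^2N$. Therefore

$$
\Big\|\sum_i\iota_i|z_i|^2\Big\|_{p/2}\le Cm(qN+p)\le CmqN .
$$

By conditional Jensen, the same bound holds for $m\sum_i\iota_i$. Apply (F1) to the $U_0$ term, and (F2) and (F4) to the $\psi$ term. This gives

$$
\big\|U(\theta)-U(\theta')-\mathbb E[U(\theta)-U(\theta')]\big\|_p\le CG\sqrt{pmqN}\,|\theta-\theta'|. \tag{6}
$$

**The added record.** Let $\iota$ be its sampling indicator. Write $f^j(z^j)=\ell_x^j(\theta,\sigma z^j)$, with mean $\bar f^j$, and let $K_x$ stack the blocks $\bar f^jJ_x^j$. The record contributes

$$
\iota K_x^\top z+\iota\sum_j(f^j(z^j)-\bar f^j)J_x^{j\top}z^j .
$$

Treating the first term as an independent discrepancy would cost $\sqrt{m/B}$. To obtain $\sqrt m/B$, we merge it with the $\zeta_1$ term.

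Given $\iota$, the pair $(\sqrt{\rho\nu_0}\,\zeta_1+\iota K_x^\top z,\ z)$ is jointly Gaussian. Its first component has covariance $\Sigma=\rho\nu_0I+\iota K_x^\top K_x$. We may therefore realize the first component as $\Sigma^{1/2}\zeta_1$, and then draw $z$ from its conditional law using one more independent Gaussian vector. With this realization, set

$$
\xi(\theta)=(\Sigma^{1/2}-\sqrt{\rho\nu_0}\,I)\zeta_1+\iota\sum_j(f^j(z^j)-\bar f^j)J_x^{j\top}z^j .
$$

Then $U(\theta)+\xi(\theta)+s_0Z$ has the law of $U(\theta)+s_0Z$ plus an independent copy of the record's contribution. It is thus within $(4Nm+d)e^{-\Lambda}$ in total variation of the scaled sum on $D\cup\{x\}$.

We have $\mathbb E\xi=q\sigma\,\mathbb Eg_x$, so $|\mathbb E\xi|\le q\sigma G$. Comparing eigenvalues gives

$$
\|\Sigma^{1/2}-\sqrt{\rho\nu_0}\,I\|_F\le\frac{\|K_x^\top K_x\|_F}{2\sqrt{\rho\nu_0}}\le\frac{2b^2\sqrt m}{\sqrt{\rho\nu_0}} .
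$$

Since $\|J_x\|\le1$, the squared $L^p$ norm of the second term of $\xi$ is at most

$$
\sum_j\|f^j-\bar f^j\|_{2p}^2\|z^j\|_{2p}^2\le Cp^2\sigma^2G^2m .
$$

Consequently,

$$
\|\xi(\theta)\|_p\le Cs_0\,p\sqrt m\Big(\frac1B+\frac1{\sigma_0}\Big). \tag{7}
$$

**Conclusion.** Put $\eta_0=\eta/(\sigma qN)$, and let $\omega$ collect all the underlying randomness except $Z$. Apply Theorem 3.3 to

$$
A(\theta,\omega)=\theta-\eta_0U(\theta),\qquad A'(\theta,\omega)=\theta-\eta_0(U(\theta)+\xi(\theta)),\qquad s=\eta_0s_0 .
$$

By Assumption 3.2 and (5), we may take $h=\eta H$ and $\Delta=(1+\rho)\eta_0q\sigma G$. Hence

$$
\frac{\Delta\sqrt T}s=\frac{1+\rho}{\sqrt{(1-2\rho)(1-3\rho)}}\cdot\frac{q\sqrt T}{\sigma_0}\le(1+6\rho)\frac{q\sqrt T}{\sigma_0}.
$$

By (6), we may take $\gamma=C\eta_0G\sqrt{pmqN}$, so $T(h+p\gamma^2)\le C\Lambda^2M$. By (7), $V/s\le C\Lambda\sqrt m(1/B+1/\sigma_0)$. Together with $\log(eT)\le\Lambda$, these bounds give (2) for the two modified chains, with slack $e^{-\Lambda}$.

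The one-step total variation bounds hold at every $\theta$. So each true trajectory is within $T(4Nm+d)e^{-\Lambda}$ of its modified version. Since $T(4Nm+d)e^{-\Lambda}+e^{-\Lambda}\le\delta$, the theorem follows. ∎

## Appendix C. Proofs for the Evaluations

### C.1 Proof of Proposition 4.1

The increments between checkpoints, starting from $\theta_0$, are independent centered Gaussian vectors. After a public rescaling, their $kd$ coordinates have variance $n$ under $D$ and $n+1$ under $D\cup\{x\}$. Their sum of squares $S$ is therefore $n\chi^2_{kd}$ or $(n+1)\chi^2_{kd}$.

By Chebyshev's inequality, the test with threshold $(n+\frac12)kd$ has each error probability at most $8(n+1)^2/(kd)$. The central limit theorem, applied to $(S-nkd)/(n\sqrt{2kd})$, gives the second assertion. ∎

### C.2 Proof of Proposition 4.2

Give the added record the loss $\ell_x(\theta)=\max\{-1,\min\{1,\theta\}\}$. Take

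$$
\theta_0=0,\qquad N=n+1,\qquad\sigma=1/N,\qquad T=\lceil\mu^2n/\sigma^2\rceil,\qquad\eta=\sigma/T .
$$

The assumptions hold with $a=b=G=1$, $\nu=n$ and $H=0$. Moreover $M\le1$ and $\Lambda=O(\log n)$. The assertions about (1) and (2) follow.

Under $D$, the statistic $-NT\theta_T/\sqrt{nT}$ is exactly standard normal. Under $D\cup\{x\}$, it is a standard normal variable plus

$$
\frac1{\sqrt{nT}}\sum_{t<T}\ell_x(\theta_t+\sigma z_t)z_t .
$$

The martingale part of this expression has variance at most $1/n$. By Gaussian integration by parts, summand $t$ has conditional mean $\sigma\Pr_z[|\theta_t+\sigma z|<1]$. Summing the step lengths gives $\mathbb E\max_t|\theta_t|\le(\sqrt n+1)/N\to0$. With probability tending to one, all the conditional means are therefore $\sigma(1-o(1))$, uniformly in $t$. The displayed expression converges in probability to $\lim\sigma\sqrt{T/n}=\mu$. ∎

### C.3 Proof of Corollary 4.3

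Since $\alpha^2\le d/N$, we have $N/q\le T\le2d^2/(\alpha^4qN)$. It follows that $\eta\le\sigma/G$. Appendix A.4 then gives $H=0$, and so $M=1$. Also $\eta T\ge R/(\alpha G)$.

**Accuracy.** The normalized batch estimate is unbiased for the gradient of the convex function $\bar F(\theta)=\mathbb EF(\theta+\sigma z)$, and $F\le\bar F\le F+\alpha GR$. For each record,

$$
\mathbb E\big[\ell_x(\theta+\sigma z)^2|z|^2\big]\le18G^2R^2d+2\sigma^2G^2d(d+2)\le24G^2R^2d .
$$

The estimate thus has second moment at most $G^2+24G^2R^2d/(\sigma^2qN)$. Telescoping the squared distance to a minimizer of $F$ gives

$$
\mathbb EF(\hat\theta)-\min_\Theta F\le\frac{R^2}{2\eta T}+\frac{\eta G^2}2+\frac{12R^2}{\eta T}+\alpha GR\le14\,\alpha GR .
$$

**Privacy.** Take $a=GR$, $b=3GR$ and $\nu=NG^2R^2/2$. Then $B=qN/18$ and $\sigma_0^2=qNd/(2\alpha^2)$, and (1) holds when $C_0$ is large. Write $\mu_*=\sqrt d/(\alpha N)$, so that $\mu_*\ge N^{-1/2}$. We have

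$$
\frac{q\sqrt T}{\sigma_0}\le2\mu_*,\qquad\frac{\sqrt d}B=\frac{18\alpha}q\mu_*,\qquad\frac{\sqrt d}{\sigma_0}\le\frac{\sqrt2\,\alpha}q\mu_* .
$$

With $\rho=1/12$, the first term of (2) is at most $3\mu_*$. The second is at most $\mu_*$ when $C_0$ is large. The right side in Definition 2.1 is concave in $Q(E)$, so averaging over the output time preserves the guarantee. ∎

**The trajectory under the same tuning.** Take $q=1$, constant losses $GR$, and datasets of sizes $N-1$ and $N$. Start at the center of a ball of diameter $R$. Each unprojected step has mean square at most $R^2/T$. By Doob's inequality, the projection acts during the first $k$ steps with probability at most $4k/T$.

Proposition 4.1 then shows that the two trajectories have total variation distance at least

$$
1-\frac{16N^2}{kd}-\frac{8k}T .
$$

For fixed $\mu_*$ and $d\to\infty$, both $T$ and $Td/N^2\ge\mu_*^3d^{3/2}$ tend to infinity. With $k=\lceil N\sqrt{T/d}\,\rceil$, the distance tends to $1$.

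## Appendix D. Limitations and Future Work

The constant and the logarithms in the second term of (2) are not optimized, so the bound is not yet a numerical accountant. Its $\sqrt{km}/B$ term is shown to be tight only for full batches, and a better dependence on $q$ may be possible. We prove no lower bound for the dependence on $M$ or for the additional $1/\sigma_0$ term.

For perturbed activations, the floor is a condition on the dataset, as the rank assumption of Feng et al. is. It holds on every dataset for weight perturbation with losses bounded below. Offsetting a loss to enforce that bound can raise the estimator's variance, and subtracting a baseline to reduce the variance can remove the guarantee.

Corollary 4.3 is optimal in accuracy, but it retains the large evaluation count of the one-point method. The analysis also assumes exact arithmetic, secret perturbations and batches, and plain projected updates. Extending it to Adam or to a data-dependent controller remains open.
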